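# Mean square error of least squares and SPARSEVA estimates of FIR models for short data records

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the mean square parameter error when a single-input finite impulse response (FIR) model with $n$ parameters is identified from $N$ samples. The input is assumed to contain an independent white Gaussian component, and the noise to be independent of the input. For every $N\ge n+5$, the least squares error is at most a universal constant times $n/(N-n)$, in units of the noise-to-signal ratio. This is the order obtained with independent Gaussian regressors. If also $N\ge(1+\delta)n$, the error of SPARSEVA with any norm and tolerance $\epsilon_N$ is at most $C_\delta(n/N+\epsilon_N)$. For white Gaussian input and noise, this is the exact worst-case order for every norm. The bounds contain no logarithms and do not involve the curvature of the cost, which for white input tends to zero when $N$ is proportional to $n$.

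## 1 Introduction

A common way to identify a linear system is to fit a long FIR model and regularize the fit with a norm. SPARSEVA [14, 15] does so by choosing the model of smallest norm whose cost is within a factor $1+\epsilon_N$ of the least squares cost. Such methods are most needed when the number of samples $N$ is not much larger than the number of parameters $n$. The classical asymptotic theory [9] gives no guarantee there.

Ha, Welsh, Rojas and Wahlberg [6] studied this situation by adapting the framework of [12] to SPARSEVA. Their bounds are expressed through the curvature $\kappa$ of the cost, which is half the smallest eigenvalue of the sample covariance of the regressors. They point out that its distribution is hard to compute, and estimate it by simulation.

Other finite sample analyses of FIR estimation with random input also pass through this eigenvalue. Examples are [5], [13] (which builds on [8]) and [3]. They give bounds in probability and require $N$ to exceed $n$ by at least a logarithmic factor. For recent sharp bounds on state space models, see [18].

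Much more is known when the rows of the regression matrix are independent. For standard Gaussian rows and unit noise variance, the least squares error is exactly $n/(N-n-1)$ [1]. Mourtada [11] obtained the order $n/N$ for general independent rows under a small-ball condition, once $N$ exceeds a multiple of $n$. These arguments do not apply to an FIR regression matrix, which contains only $N+n-1$ random variables.

The difference is real. For white input and $N$ proportional to $n$, the curvature tends to zero (Proposition 3.1), so a bound containing $1/\kappa$ loses an unbounded factor. We show that the estimators do not suffer this loss. Under the assumptions of Section 2, and in units of the noise-to-signal ratio, we prove the following.

1. The least squares error is at most $Cn/(N-n)$ for all $N\ge n+5$ (Theorem 4.2). Thus FIR regressors are never worse than independent Gaussian regressors by more than a constant.
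2. For any norm and $N-n\ge\max(5,\delta n)$, the mean square parameter error of SPARSEVA and of penalized least squares is at most $C_\delta$ times the sum of the prediction error and a term exponentially small in $N/n$ (Theorem 5.1). For SPARSEVA this gives $C_\delta(n/N+\epsilon_N)$.
3. For white Gaussian input and noise, the SPARSEVA bound is tight in the worst case for every norm. The classical least squares formula $n/N$ is asymptotically exact as soon as $N/n\to\infty$ (Proposition 6.1).

To our knowledge, bounds of these orders were not previously known even for $N=2n$.

Averaging a resolvent over low rank perturbations goes back to Wegner [17] and Minami [10]. Sen and Virág [16] applied it to the Fourier coefficients of a symmetric Toeplitz matrix. Their perturbations are positive semidefinite, while ours are rectangular and have no sign. We therefore use a volume bound from integral geometry [4], combined with the shift structure of the regressors. For regularized estimates we add a stability argument in the spirit of [2], in which one frequency band of the input is resampled instead of one observation.

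Section 2 sets up the problem and Section 3 collects properties of the regression matrix. Least squares is treated in Section 4 and SPARSEVA in Section 5. Section 6 gives lower bounds and Section 7 concludes. The longer proofs are in the Appendix.

### 1.1 Notation

- $\|\cdot\|$ is the Euclidean norm, $\preceq$ the positive semidefinite order and $\circ$ the entrywise product. Indices start at $0$.
- For a finite sequence $x$, we write $\tilde x(\omega)=\sum_j x_je^{\mathrm ij\omega}$ and $d\mu=d\omega/2\pi$. Thus $\int|\tilde x|^2d\mu=\|x\|^2$.
- $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The constants are universal, except in Appendices A.4 and A.5, where they may depend on $\delta$.

## 2 Problem Formulation

Let $M=N+n-1$ and let $u\in\mathbb R^M$ be the input record. If the impulse response is listed in reverse order, the FIR model reads
$$
Y_N=T\theta^*+e,\qquad T=T_{N,n}(u)=(u_{t+j})_{0\le t<N,\ 0\le j<n}.
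$$

**Assumption 2.1.** $u=u^\circ+\sigma_uw$, where $\sigma_u>0$, $w\sim\mathcal N(0,I_M)$, and $u^\circ$ is any signal independent of $w$.

This covers every Gaussian input with covariance at least $\sigma_u^2I$, including the white and coloured inputs of [6]. It also covers any deterministic input with Gaussian dither.

**Assumption 2.2.** The noise $e$ is independent of $(u^\circ,w)$, has a density, and satisfies $\mathbb E\,ee^\top\preceq\sigma_e^2I$.

Let $\mathcal L(\theta)=\|Y_N-T\theta\|^2/2N$, and let $\hat\theta_{NR}$ be its minimizer, the non-regularized estimate. Fix a norm $\mathcal R$ and numbers $\epsilon_N,\lambda_N>0$, none of which depends on the data. The SPARSEVA estimate is
$$
\hat\theta_{\epsilon_N}=\arg\min\{\mathcal R(\theta):\ \mathcal L(\theta)\le(1+\epsilon_N)\mathcal L(\hat\theta_{NR})\},\tag{1}
$$
and the penalized estimate is
$$
\hat\theta_{\lambda_N}=\arg\min\{\mathcal L(\theta)+\lambda_N\mathcal R(\theta)\}.\tag{2}
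$$
Put $S=\|Y_N-T\hat\theta_{NR}\|^2$. The constraint in (1) is then $\|T(\theta-\hat\theta_{NR})\|^2\le\epsilon_NS$.

For $N>n$, almost surely $T$ has full column rank, $S>0$, and all three estimates are unique. Our aim is to bound their mean square errors, with the expectation taken over both input and noise.

In all proofs we condition on $u^\circ$ and divide the data by $\sigma_u$. So we may assume that $u^\circ$ is deterministic and $\sigma_u=1$. We write $k=N-n$.

## 3 Definitions and Properties of the Regression Matrix

### 3.1 Curvature

The curvature of $\mathcal L$ is $\kappa=\lambda_{\min}(T^\top T)/2N$. The following elementary observation shows why we must avoid it.

**Proposition 3.1.** *Let $u\sim\mathcal N(0,I)$. If $n\to\infty$ and $N/n\to c\in[1,\infty)$, then $\kappa\to0$ in probability.*

**Proof.** Fix distinct $\omega_1,\dots,\omega_p\in(0,\pi)$ and let $x_s=n^{-1/2}(e^{\mathrm ij\omega_s})_{j<n}$. The Gaussian processes $\tau\mapsto n^{-1/2}\sum_{t<n\tau}u_te^{\mathrm it\omega_s}$ converge jointly to independent complex Brownian motions $W_s$. Hence the variables $\|Tx_s\|^2/N$ converge jointly to
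$$
c^{-1}\int_0^c|W_s(\tau+1)-W_s(\tau)|^2d\tau .
$$
These limits are i.i.d. and have $0$ in their support. Since $2\kappa\le\min_s\|Tx_s\|^2/N$, the claim follows by letting $p\to\infty$. $\square$

### 3.2 The Variance Function

For $\eta>0$ let $H_\eta=(T^\top T+\eta^2I)^{-1}$, and let $b_n(\omega)=(e^{\mathrm ij\omega})_{j<n}$. Define
$$
V(\omega;\eta)=b_n(\omega)^*H_\eta b_n(\omega)=\max_{x\in\mathbb C^n\setminus\{0\}}\frac{|\tilde x(\omega)|^2}{\|Tx\|^2+\eta^2\|x\|^2}.\tag{3}
$$
This function is even in $\omega$, and $\int V\,d\mu=\operatorname{tr}H_\eta$. As $\eta\to0$ it becomes the variance of the least squares frequency response under unit white noise.

### 3.3 Shifts

The same input record also defines $T'=T_{N-\ell,\,n+\ell}(u)$ for $0\le \ell<N$. For $0\le j\le\ell$, let $J_j:\mathbb C^n\to\mathbb C^{n+\ell}$ shift a vector by $j$ places and pad it with zeros. Then
$$
(T'J_jx)_t=(Tx)_{t+j},\qquad\text{so}\qquad\|T'J_jx\|\le\|Tx\|.\tag{4}
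$$
Consequently $(H'_\eta)^{-1/2}J_jH_\eta^{1/2}$ is a contraction, where primes refer to $T'$. Its transpose is a contraction too, which gives
$$
J_jH_\eta J_j^\top\preceq H'_\eta,\qquad V\le V'.\tag{5}
$$
For $\ell=k$ we have $T'=T^\top$. A poorly excited parameter direction therefore produces, through its $k+1$ shifts, vectors that $T^\top$ nearly annihilates.

### 3.4 Averaging over Sinusoids

The next proposition is the basis of all our upper bounds. It holds uniformly in $\eta$.

**Proposition 3.2.** *Let $N\ge n$ and $\eta>0$, and let Assumption 2.1 hold with $\sigma_u=1$.*

*(i) For every $\omega$, $\ \mathbb E\,\eta V(\omega;\eta)\lesssim\sqrt M$.*

*(ii) Let $q\in\{1,2,3\}$, and let $m\ge1$ be an integer with $(2q-1)m\le k$. For frequencies $\omega_1,\dots,\omega_q$ put*
$$
\Delta=\prod_s|\sin m\omega_s|\prod_{s<s'}(\cos m\omega_s-\cos m\omega_{s'})^2 .
$$
*Fix any $\bar u\in\mathbb R^M$, and let $V_\tau$ be the variance function of the input $\bar u_t+\sum_s(\tau_{2s-1}\cos\omega_st+\tau_{2s}\sin\omega_st)$. Then*
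$$
\Delta\int_{\mathbb R^{2q}}\prod_s\big(\eta V_\tau(\omega_s;\eta)\big)^2d\tau\lesssim1.\tag{6}
$$
*For the random input it follows that*
$$
\Delta\;\mathbb E\prod_s\big(\eta V(\omega_s;\eta)\big)^2\lesssim M^q.\tag{7}
$$

**Proof.** Appendix A.2. $\square$

## 4 Analysis of the Non-Regularized Estimate

Although $T$ has some small singular values, it has few of them. Let $Q(\eta)$ be the number of its $n$ singular values that do not exceed $\eta$.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\eta>0$. For $N\ge n$,*
$$
\mathbb E\,Q(\eta)\le C\,\frac{\eta\sqrt N}{\sigma_u}.\tag{8}
$$
*For $N\ge n+5$,*
$$
\mathbb E\,Q(\eta)\le C(N-n)\left(\frac{\eta\sqrt N}{\sigma_u(N-n)}\right)^{5/2}.\tag{9}
$$
*The constant $C$ is universal.*

**Proof.** Appendix A.3. $\square$

Because the exponent in (9) exceeds $2$, the inverse squared singular values are integrable.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for all $n\ge1$ and $N\ge n+5$,*
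$$
\mathbb E\|\hat\theta_{NR}-\theta^*\|^2\le C\,\frac{\sigma_e^2}{\sigma_u^2}\,\frac{n}{N-n},
$$
*where $C$ is a universal constant.*

**Proof.** The left side is at most $\sigma_e^2\,\mathbb E\operatorname{tr}(T^\top T)^{-1}$. Let $p\in\{1,6/5\}$. Theorem 4.1 and the substitution $t=\eta\sqrt N/k$ give
$$
\begin{aligned}
\mathbb E\operatorname{tr}(T^\top T)^{-p}&=2p\int_0^\infty\frac{\mathbb E\,Q(\eta)}{\eta^{2p+1}}\,d\eta\\
&\lesssim k\Big(\frac N{k^2}\Big)^p\int_0^\infty\frac{\min(t,t^{5/2})}{t^{2p+1}}\,dt\lesssim k\Big(\frac N{k^2}\Big)^p.
\end{aligned}\tag{10}
$$
If $N\le2n+5$, then $N\le7n$, and the case $p=1$ proves the theorem.

Otherwise, take $B=\lfloor N/(2n+5)\rfloor$ disjoint blocks $T_b$ of $2n+5$ consecutive rows. By (10), each has $\mathbb E\operatorname{tr}(T_b^\top T_b)^{-p}\lesssim n^{1-p}$. The map $A\mapsto\operatorname{tr}A^{-p}$ is decreasing and convex, so
$$
\mathbb E\operatorname{tr}(T^\top T)^{-p}\le B^{-p-1}\sum_b\mathbb E\operatorname{tr}(T_b^\top T_b)^{-p}\lesssim nN^{-p}.\tag{11}
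$$
Again $p=1$ gives the result. $\square$

**Remark 4.1.** No upper bound on the input spectrum is needed. Adding an arbitrary independent signal to a white Gaussian input leaves the bound unchanged.

**Remark 4.2.** Since $T_{N,n}^\top=T_{n,N}$, the proof also covers $n\ge N+5$. There the noise contributes at most $C(\sigma_e^2/\sigma_u^2)N/(n-N)$ to the mean square error of the minimum Euclidean norm interpolant.

## 5 An Upper Bound for the SPARSEVA Estimate

Theorem 4.2 does not by itself control (1). The feasible ellipsoid has very long axes when $\kappa$ is small, and minimizing $\mathcal R$ could move the estimate along them. The next theorem shows that no norm chosen independently of the data does this on average.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, let $0<\delta\le1$, and suppose that $N-n\ge\max(5,\delta n)$. There is a constant $C_\delta$, depending only on $\delta$, such that the following holds for every norm $\mathcal R$ and every $\theta^*$.*

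*(i) Let $\hat\theta$ be the estimate (1) or (2). Then*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C_\delta}{\sigma_u^2}\left[\frac{\mathbb E\|T(\hat\theta-\theta^*)\|^2}{N}+(1+\epsilon_N)\,\sigma_e^2\exp\Big(-\frac N{48n}\Big)\right],\tag{12}
$$
*where $\epsilon_N$ is read as $0$ for (2).*

*(ii) The SPARSEVA estimate satisfies*
$$
\mathbb E\|\hat\theta_{\epsilon_N}-\theta^*\|^2\le C_\delta\,\frac{\sigma_e^2}{\sigma_u^2}\Big(\frac nN+\epsilon_N\Big).\tag{13}
$$

**Proof.** Part (i) is proved in Appendix A.5, using two propositions from Appendix A.4. For (ii), the constraint gives
$$
\|T(\hat\theta_{\epsilon_N}-\theta^*)\|^2\le2\epsilon_NS+2\|T(\hat\theta_{NR}-\theta^*)\|^2 .
$$
Given $u$, the right side has mean at most $2\sigma_e^2(\epsilon_Nk+n)$. Substitute this in (12) and use $\exp(-N/48n)\le\min(1,48n/N)$. $\square$

**Remark 5.1.** Strong convexity gives $\|\hat\theta-\theta^*\|^2\le\|T(\hat\theta-\theta^*)\|^2/(2N\kappa)$. Inequality (12) says that, in expectation and up to its last term, the random quantity $\kappa$ may be replaced by a constant multiple of $\sigma_u^2$. The norm need not be decomposable.

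**Remark 5.2.** For the choices $\epsilon_N=n/N$ and $\epsilon_N=2n/N$ used in [6], the bound (13) has order $n/N$. It holds uniformly in $\theta^*$ and does not express any gain from sparsity.

## 6 Tightness of the Bounds

**Proposition 6.1.** *Let $u\sim\mathcal N(0,\sigma_u^2I)$ and $e\sim\mathcal N(0,\sigma_e^2I)$ be independent, and let $N\ge n+5$.*

*(i) The ratio of $\mathbb E\|\hat\theta_{NR}-\theta^*\|^2$ to $\sigma_e^2n/(\sigma_u^2N)$ is at least $1$. It tends to $1$ whenever $N/n\to\infty$.*

*(ii) For every norm $\mathcal R$,*
$$
\sup_{\theta^*}\mathbb E\|\hat\theta_{\epsilon_N}-\theta^*\|^2\ge\frac{\sigma_e^2}{\sigma_u^2}\cdot\frac{n+\epsilon_N(N-n)}N .
$$

**Proof.** (i) The ratio equals $\mathbb E\Lambda^{-1}$, where $\Lambda$ is a uniformly chosen eigenvalue of $T^\top T/N$. Since $\mathbb E\Lambda=1$, Jensen's inequality gives the lower bound.

The entries of $T^\top T/N$ have variance $2/N$ on the diagonal and $1/N$ off it. Hence $\mathbb E(\Lambda-1)^2=(n+1)/N\to0$. By (11), $\mathbb E\Lambda^{-6/5}$ is bounded, so $\Lambda^{-1}$ is uniformly integrable and $\mathbb E\Lambda^{-1}\to1$.

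(ii) Choose $v\ne0$ at which $\mathcal R$ is differentiable, with gradient $g\neq0$. Put $\theta^*=\tau v$ and $H=(T^\top T)^{-1}$, and fix $(u,e)$. For large $\tau$ the constraint is active, and the optimality condition gives
$$
\hat\theta_{\epsilon_N}-\hat\theta_{NR}=-\sqrt{\epsilon_NS}\;\frac{Hg_\tau}{\sqrt{g_\tau^\top Hg_\tau}},\qquad g_\tau\in\partial\mathcal R(\hat\theta_{\epsilon_N}/\tau).
$$
As $\tau\to\infty$ we have $\hat\theta_{\epsilon_N}/\tau\to v$, so $g_\tau\to g$. By two applications of the Cauchy–Schwarz inequality, the limiting vector has squared norm at least $\epsilon_NS\|g\|^2/\|Tg\|^2$. By Jensen's inequality, the mean of this is at least $\epsilon_N\sigma_e^2k/N$.

Given $u$, the limiting vector depends only on $S$. It is therefore independent of the centred vector $\hat\theta_{NR}-\theta^*$. Fatou's lemma and (i) finish the proof. $\square$

Thus, for white Gaussian input and noise and $N-n\ge\max(5,\delta n)$, Theorem 4.2 and the bound (13) are exact up to constants depending on $\delta$.

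**Remark 6.1.** For fixed $n$ and $\epsilon_N=n\log N/N$, the limit in the proof of (ii) has squared norm of order $\log N/N$ with high probability. This exceeds the order $1/N$ stated in [6, Theorem 5.1]. The discrepancy comes from the proof of [6, Proposition A.3], which treats the SPARSEVA residual as independent of the regressors. Neither result is used here.

## 7 Conclusion

For FIR identification with a white Gaussian component in the input, small curvature does not imply a large mean square error. Least squares is within a constant of its performance with independent Gaussian regressors from five surplus samples onwards.Once the surplus is also a fixed fraction of $n$, SPARSEVA with any norm has error at most of order $n/N+\epsilon_N$. When $N-n=o(n)$, we have not shown that Theorem 4.2 is tight, and Theorem 5.1 does not give a uniform constant. Multiple inputs and feedback are not covered.

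## References

[1] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

[3] B. Djehiche, O. Mazhar and C. R. Rojas. Finite impulse response models: a non-asymptotic analysis of the least squares estimator. *Bernoulli* 27, 2021.

[4] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* 32, 1995.

[5] A. Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Trans. Inform. Theory* 44, 1998.

[6] H. Ha, J. S. Welsh, C. R. Rojas and B. Wahlberg. An analysis of the SPARSEVA estimate for the finite sample data case. arXiv:1703.09351, 2017.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[8] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67, 2014.

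[9] L. Ljung and Z.-D. Yuan. Asymptotic properties of black-box identification of transfer functions. *IEEE Trans. Automat. Control* 30, 1985.

[10] N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.* 177, 1996.

[11] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[12] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012.

[13] S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *Proc. American Control Conference*, 2019.

[14] C. R. Rojas and H. Hjalmarsson. Sparse estimation based on a validation criterion. *Proc. IEEE CDC-ECC*, 2011.

[15] C. R. Rojas, R. Tóth and H. Hjalmarsson. Sparse estimation of polynomial and rational dynamical models. *IEEE Trans. Automat. Control* 59, 2014.

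[16] A. Sen and B. Virág. Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix. *Electron. Commun. Probab.* 16, 2011.

[17] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.

[18] Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

## A Appendix

### A.1 Background results

**Lemma A.1.** *Let $P:\mathbb R^r\to\mathbb R^p\setminus\{0\}$ have polynomial coordinates of degree at most $d$. Let $G$ be the Gram matrix of the partial derivatives of $P/\|P\|$. Then*
$$
\int_{\mathbb R^r}\sqrt{\det G}\le\frac{\pi^{(r+1)/2}}{\Gamma((r+1)/2)}\,d^r .
$$

**Proof.** Let $X$ be a standard Gaussian $r\times p$ matrix. By [4, Theorem 7.1], the integral divided by the displayed constant is the expected number of nondegenerate real solutions of $XP(\tau)=0$. Bézout's theorem bounds this number by $d^r$. $\square$

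**Lemma A.2** (Schur and Oppenheim [7, Sections 7.5 and 7.8]). *If $A,D\succeq0$ are Hermitian, then $A\circ D\succeq0$ and $\det(A\circ D)\ge\det D\prod_jA_{jj}$.*

**Lemma A.3.** *Let $w$ be standard Gaussian and let $v_1,\dots,v_r$ be linearly independent. Write $w=w^\perp+\sum_l\tau_lv_l$, with $w^\perp$ orthogonal to all $v_l$. Then $\tau$ is independent of $w^\perp$, and its density is at most $\prod_l\|v_l\|$.*

**Proof.** The inverse covariance of $\tau$ is the Gram matrix of the $v_l$. Apply Hadamard's inequality to its determinant. $\square$

### A.2 Proof of Proposition 3.2

*Step 1: a volume bound.* Let $T=\bar T+\sum_{l=1}^r\tau_lE_l$, where the matrices are real and every combination of the $E_l$ has rank at most $d$. Let $P(\tau)$ be the exterior product of the columns of
$$
A=\begin{pmatrix}\eta I\\ T\end{pmatrix}.
$$
It never vanishes. Its coordinates are the $n\times n$ minors of $A$, which have degree at most $d$ in $\tau$.

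Let $\Pi$ be the orthogonal projection onto the range of $A$. The differential of $P/\|P\|$ has squared norm
$$
\operatorname{tr}\big((A^\top A)^{-1}dA^\top(I-\Pi)\,dA\big).
$$
This is immediate when the columns of $A$ are orthonormal. The general case follows by multiplying $A$ on the right by a constant matrix.

The lower right block of $I-\Pi$ is $\eta^2H'_\eta$, where $H'_\eta=(TT^\top+\eta^2I)^{-1}$. Define the Hermitian form
$$
g(E,F)=\eta^2\operatorname{tr}(H_\eta E^*H'_\eta F).
$$
For $r,d\le6$, Lemma A.1 gives
$$
\int_{\mathbb R^r}\sqrt{\det\big(g(E_l,E_{l'})\big)_{l,l'}}\;d\tau\lesssim1.\tag{A.1}
$$

*Step 2: sinusoids.* The regression matrix of the input $e^{\mathrm i\alpha t}$ is $F_\alpha=b_N(\alpha)b_n(\alpha)^\top$. Its real and imaginary parts correspond to $\cos\alpha t$ and $\sin\alpha t$, and their combinations have rank at most $2$. We have
$$
g(F_\alpha,F_\beta)=\eta^2K_{\alpha\beta}K'_{\alpha\beta},
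$$
where $K_{\alpha\beta}=b_n(\alpha)^*H_\eta b_n(\beta)$ and $K'_{\alpha\beta}=b_N(\alpha)^*H'_\eta b_N(\beta)$.

By (5) with $\ell=k$,
$$
\eta^2V(\omega;\eta)^2\le g(F_\omega,F_\omega)=g(\operatorname{Re}F_\omega,\operatorname{Re}F_\omega)+g(\operatorname{Im}F_\omega,\operatorname{Im}F_\omega).
$$
By (A.1) with $r=1$ and Lemma A.3, the square root of each term on the right has mean $\lesssim\sqrt M$. This proves (i).

*Step 3: several frequencies.* We may assume $\Delta>0$. The $2q$ frequencies $\pm\omega_s$ are then distinct modulo $2\pi$. Let $\alpha,\beta$ range over them.

Average (5) over $j=0,m,\dots,(2q-1)m$, and use $J_j^\top b_N(\beta)=e^{\mathrm ij\beta}b_n(\beta)$. This gives
$$
K'\succeq K\circ D,\qquad D_{\alpha\beta}=\frac1{2q}\sum_{l=0}^{2q-1}e^{\mathrm ilm(\beta-\alpha)}.
$$
The matrix $2qD$ is the Gram matrix of the Vandermonde matrix with nodes $e^{\mathrm im\alpha}$. Hence
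$$
\sqrt{\det D}=(2q)^{-q}\prod_{\alpha<\beta}|e^{\mathrm im\alpha}-e^{\mathrm im\beta}|\asymp\Delta .
$$
Lemma A.2 now yields
$$
\sqrt{\det(\eta^2K\circ K')}\ge\sqrt{\det(\eta^2K\circ K\circ D)}\gtrsim\Delta\prod_s\big(\eta V(\omega_s;\eta)\big)^2.
$$
Passing from the basis $F_{\pm\omega_s}$ to real and imaginary parts divides the left side by $2^q$. So (A.1) with $r=d=2q$ gives (6). Each real sinusoid has norm at most $\sqrt M$, so Lemma A.3 gives (7). $\square$

### A.3 Proof of Theorem 4.1

Since $Q(\eta)\le2\eta^2\operatorname{tr}H_\eta=2\eta^2\int V\,d\mu$ and $M\le2N$, inequality (8) follows from Proposition 3.2(i).

For (9), let $m=\lfloor(k+2)/7\rfloor\ge1$, so that $m\asymp k$. Use the matrix $T'$ of Section 3.3 with $\ell=2m-1$. It has $k-2\ell\ge3m$ more rows than columns.

Divide the circle into the $2m$ bands $I_a=[a\pi/m,(a+1)\pi/m]$, with midpoints $\nu_a$, and put
$$
Z_a=\eta^2\int_{I_a}V'(\omega;\eta)\,d\mu .
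$$

*Step 1: a moment bound for each band.* Let $\rho(\omega)=\eta V'(\omega;\eta)/\sqrt M$. For $\omega,\omega'\in I_a$ write $X=\rho(\omega)\rho(\omega')$, $\phi=m\omega$ and $\phi'=m\omega'$. Apply (7) to $T'$. The case $q=1$, with the Cauchy–Schwarz inequality, and the case $q=2$ give respectively
$$
\mathbb EX\lesssim|\sin\phi\sin\phi'|^{-1/2},\qquad(\mathbb EX^2)^{1/2}\lesssim\frac{|\sin\phi\sin\phi'|^{-1/2}}{|\cos\phi-\cos\phi'|}.
$$
Interpolating by Hölder's inequality,
$$
(\mathbb EX^{5/4})^{4/5}\lesssim|\sin\phi\sin\phi'|^{-1/2}|\cos\phi-\cos\phi'|^{-2/5}.
$$
The right side is integrable on $[0,\pi]^2$. Along the edges and the diagonal, its singularities have orders $1/2$ and $2/5$. At the corners $(0,0)$ and $(\pi,\pi)$ the radial order is $9/5<2$.

The square of the average of $\rho$ over $I_a$ is the average of $X$ over $I_a^2$. By Minkowski's integral inequality, this has bounded $L^{5/4}$ norm. Therefore
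$$
\mathbb EZ_a^{5/2}\lesssim\big(\eta\sqrt M/m\big)^{5/2}.\tag{A.2}
$$

*Step 2: locating the small singular vectors.* For $x\in\mathbb C^n$ define
$$
x^{(a)}=\frac1{2m}\sum_{j<2m}e^{-\mathrm ij\nu_a}J_jx .
$$
On $I_a$, the transform of $x^{(a)}$ has modulus at least $(2/\pi)|\tilde x|$. By the discrete Parseval identity and (4),
$$
\sum_a\|x^{(a)}\|^2=\|x\|^2,\qquad\sum_a\|T'x^{(a)}\|^2\le\|Tx\|^2 .
$$
Formula (3) for $T'$ gives
$$
\int_{I_a}|\tilde x|^2d\mu\le\frac{\pi^2}4Z_a\big(\eta^{-2}\|T'x^{(a)}\|^2+\|x^{(a)}\|^2\big).
$$
Call a band *bad* if $Z_a>\pi^{-2}$. Suppose $\|x\|=1$ and $\|Tx\|\le\eta$. Summing the last inequality over the other bands shows that they carry at most half of $\int|\tilde x|^2d\mu$.

Let $x_1,\dots,x_{Q(\eta)}$ be the right singular vectors with singular value at most $\eta$. They satisfy $\sum_l|\tilde x_l|^2\le2\eta^2V\le2\eta^2V'$. Integrating over the bad bands gives
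$$
\tfrac12Q(\eta)\le2\sum_{a\text{ bad}}Z_a\le2\pi^3\sum_aZ_a^{5/2}.
$$
Together with (A.2), this proves (9). $\square$

### A.4 Preliminary propositions for Theorem 5.1

From now on $k\ge\max(5,\delta n)$, and constants may depend on $\delta$.

Let $|\omega|$ denote the distance from $\omega$ to $2\pi\mathbb Z$. For $0\le a,c<3n$ put
$$
\psi(\omega)=(1+n|\omega|)^{-2},\qquad\nu_a=\frac{2\pi a}{3n},\qquad\psi_{ac}=\psi(\nu_a-\nu_c).
$$
We measure the energy of a real finite sequence $v$ near $\nu_a$ by
$$
[v]_a^2=\int\psi(\omega-\nu_a)|\tilde v(\omega)|^2d\mu\le\|v\|^2 .
$$
Replacing $\nu_a$ by $-\nu_a$ does not change this quantity, because $|\tilde v|$ is even.

The weight satisfies $\sum_a\psi(\omega-\nu_a)\asymp1$ and
$$
\psi(\alpha)\psi(\beta)\le\psi(\alpha+\beta)\min\{1,\,4\psi(\alpha)+4\psi(\beta)\}.\tag{A.3}
$$
It follows that
$$
\sum_a[v]_a^2\asymp\|v\|^2,\qquad\sum_c\psi_{ac}[v]_c^2\lesssim[v]_a^2.\tag{A.4}
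$$

The first proposition replaces $\kappa$ by one curvature for each frequency band. Each is rarely small, even if only its own band of the input is random.

**Proposition A.1.** *There are an integer $B$ with $N/(24n)\le B\le N/n$, almost surely positive functions $\kappa_a(u)$, and deterministic subspaces $\mathcal V_a\subset\mathbb R^M$ of dimension $6B$, with the following properties.*

*(a) For all $x\in\mathbb R^n$,*
$$
N[x]_a^2\le\sum_c\psi_{ac}\,[Tx]_c^2/\kappa_c .
$$

*(b) Let $w_a^\perp$ be the component of $w$ orthogonal to $\mathcal V_a$. There is $C_1=C_1(\delta)$ such that, for all $t>0$,*
$$
\mathbb P(\kappa_a\le t\mid w_a^\perp)\le(C_1t^3)^{\lceil B/2\rceil}.
$$

*(c) For all $v\in\mathcal V_a$, $x\in\mathbb R^n$ and $y\in\mathbb R^N$,*
$$
|y^\top T_{N,n}(v)x|\lesssim\sqrt N\,\|v\|\,[y]_a[x]_a .
$$

**Proof.** *Construction.* Put
$$
m=\Big\lfloor\frac{\min(k,n+4)+2}7\Big\rfloor,\qquad M_0=2n+7m-3 .
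$$
Then $\delta n/11\le m\le n$ and $2n\le M_0\le\min(6n,M)$. Consider the time windows $W_b=[3bM_0,\,3bM_0+M_0)$ that lie in $[0,M)$. Their number $B$ satisfies the stated bounds.

From the input on $W_b$, form the regression matrix $T'_b$ with $n+m-1$ columns. It has $5m$ more rows than columns and almost surely has full column rank. Let $V_b$ be its variance function.

The function $\eta\mapsto\eta^2V_b(\nu_a;\eta)$ increases continuously from $0$ to $n+m-1$. For a constant $\gamma\in(0,1)$ chosen below, define $\eta_{ab}$ and $\kappa_a$ by
$$
\eta_{ab}^2V_b(\nu_a;\eta_{ab})=\gamma n,\qquad\kappa_a=\frac1N\sum_b\eta_{ab}^2 .
$$

We also need a taper. Let $\chi^L$ be the convolution of the indicator of $\{0,\dots,2L-2\}$ with the uniform distribution on $\{1-L,\dots,0\}$. It equals $1$ on $[0,L)$ and vanishes outside $[1-L,2L-2]$. Its transform is a product of two Dirichlet kernels divided by $L$. Hence $|\tilde\chi^L|\lesssim n\psi$ for $n\le L\le6n$.

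*(a)* Put $x^{(c)}=m^{-1}\sum_{j<m}e^{-\mathrm ij\nu_c}J_jx$. Its transform at $\nu_c$ equals $\tilde x(\nu_c)$, so (3) gives
$$
\eta_{cb}^2|\tilde x(\nu_c)|^2\le\gamma n\big(\|T'_bx^{(c)}\|^2+\eta_{cb}^2\|x^{(c)}\|^2\big).
$$
Since $|m^{-1}\sum_{j<m}e^{\mathrm ij\omega}|^2\lesssim\psi(\omega)$, we have $\|x^{(c)}\|^2\lesssim[x]_c^2$.

By (4), the vectors $T'_bx^{(c)}$ are disjoint segments of the sequence $t\mapsto m^{-1}\sum_{j<m}e^{-\mathrm ij\nu_c}(Tx)_{t+j}$. Hence $\sum_b\|T'_bx^{(c)}\|^2\lesssim[Tx]_c^2$. Summing over $b$,
$$
|\tilde x(\nu_c)|^2\lesssim\gamma n\Big(\frac{[Tx]_c^2}{N\kappa_c}+[x]_c^2\Big).\tag{A.5}
$$

Comparing coefficients verifies the sampling formula
$$
\tilde x(\omega)=\frac1{3n}\sum_c\tilde x(\nu_c)\,\tilde\chi^n(\omega-\nu_c).
$$
The Cauchy–Schwarz inequality then gives $|\tilde x(\omega)|^2\lesssim\sum_c\psi(\omega-\nu_c)|\tilde x(\nu_c)|^2$. By (A.3), it follows that $[x]_a^2\lesssim n^{-1}\sum_c\psi_{ac}|\tilde x(\nu_c)|^2$. Inserting (A.5) and using (A.4),
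$$
[x]_a^2\le C\gamma\Big(\sum_c\psi_{ac}\frac{[Tx]_c^2}{N\kappa_c}+[x]_a^2\Big),
$$
with $C$ independent of $\gamma$. Choosing $\gamma$ with $C\gamma\le1/2$ proves (a).

*(b)* Choose three frequencies $\omega_s$ within $\sqrt\gamma/(6n)$ of $\nu_a$ such that $\Delta\gtrsim1$ in Proposition 3.2. To see that this is possible, note that $m\omega$ ranges over an interval whose length is at most $1/3$ and at least a positive constant depending on $\delta$. One half of that interval has no multiple of $\pi$ in its interior. Take the three quartile points of that half.

Let $\mathcal V_a$ be spanned by the restrictions to $[0,M)$ of
$$
\chi^{M_0}(t)\cos\omega_st,\qquad\chi^{M_0}(t)\sin\omega_st\qquad(s=1,2,3),
$$
and of their translates by $3bM_0$, for $b<B$. Each has norm $\lesssim\sqrt n$. Those with index $b$ are pure sinusoids on $W_b$, and different values of $b$ give disjoint supports. So, given $w_a^\perp$, the variables $\eta_{ab}$ are independent.

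By (3), the function $\omega\mapsto\eta\sqrt{V_b(\omega;\eta)}$ is Lipschitz with constant $(2n)^{3/2}$. Thus $\eta_{ab}\le\eta$ implies $\eta^2V_b(\omega_s;\eta)\ge\gamma n/4$ for $s=1,2,3$. Inequality (6) with $q=3$, Lemma A.3 and Markov's inequality give
$$
\mathbb P(\eta_{ab}\le\eta\mid w_a^\perp)\lesssim n^3(\eta/n)^6=(\eta^2/n)^3 .
$$
If $\kappa_a\le t$, then at least $\lceil B/2\rceil$ windows have $\eta_{ab}^2\le2tN/B\le48tn$. A union bound over the at most $2^B$ sets of windows proves (b).

*(c)* Let $\tau\in\mathbb R^{6B}$ be the coefficients of $v$ in the spanning vectors. The $6\times6$ Vandermonde matrix with nodes $e^{\pm\mathrm im\omega_s}$ has bounded entries and determinant of modulus $\asymp\Delta\gtrsim1$. Its inverse is therefore bounded.

Apply this to the samples $j,j+m,\dots,j+5m$ of each window, and sum over $j<m$ and over the windows. We obtain $\|v\|^2\gtrsim n\|\tau\|^2$. In particular, $\dim\mathcal V_a=6B$.

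Extend $v$ to $\mathbb Z$ using the unrestricted tapered sinusoids. Its transform satisfies
$$
|\tilde v(\omega)|\lesssim n\|\tau\|_1\big(\psi(\omega-\nu_a)+\psi(\omega+\nu_a)\big),
$$
and $n\|\tau\|_1\lesssim\sqrt{nB}\,\|v\|\le\sqrt N\|v\|$. Finally,
$$
y^\top T_{N,n}(v)x=\int\overline{\tilde v}\,\tilde y\,\tilde x\,d\mu ,
$$
and the Cauchy–Schwarz inequality gives (c). $\square$

The second proposition is the only place where the convexity of $\mathcal R$ enters the proof of (12).

**Proposition A.2.** *Compute (1) or (2) from two inputs $u,u'$ with the same $\theta^*$ and $e$. Assume that both regression matrices have full column rank and that $S,S'>0$. Put $h=\hat\theta-\theta^*$ and $r=Th-e$, and let primes now refer to $u'$. With $E=T-T'$,*
$$
\|r-r'\|^2\le\Omega+2|r^\top Eh'|+2|r'^\top Eh|,
$$
*where $\Omega=(1+\epsilon_N)|S-S'|$ for (1) and $\Omega=0$ for (2).*

**Proof.** There is $\lambda\ge0$ with $-\lambda T^\top r\in\partial\mathcal R(\hat\theta)$, and similarly $\lambda'$. For (1) this follows from Slater's condition. Monotonicity of the subdifferential gives
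$$
(\lambda T^\top r-\lambda'T'^\top r')^\top(h-h')\le0 .
$$
Now $T(h-h')=r-r'-Eh'$ and $T'(h-h')=r-r'-Eh$. Substituting,
$$
(\lambda+\lambda')\|r-r'\|^2+(\lambda-\lambda')(\|r\|^2-\|r'\|^2)\le2\lambda\,r^\top Eh'-2\lambda'\,r'^\top Eh .
$$
For (2) we have $\lambda=\lambda'>0$, and the claim follows.

For (1), feasibility and complementary slackness give
$$
(\lambda-\lambda')(\|r\|^2-\|r'\|^2)\ge(\lambda-\lambda')(1+\epsilon_N)(S-S')\ge-(\lambda+\lambda')\Omega .
$$
This proves the claim when $\lambda+\lambda'>0$. If $\lambda=\lambda'=0$, both estimates are zero. Then $h=h'$ and $r-r'=Eh$, so $\|r-r'\|^2=r^\top Eh'-r'^\top Eh$. $\square$

### A.5 Proof of Theorem 5.1(i)

We first check that $\mathbb E\|h\|^2<\infty$. The quantity $\mathbb E(\|Th\|^2\mid u)$ is bounded uniformly in $u$. For (1) this follows from the constraint, and for (2) from comparing the objective at $\hat\theta$ and at $\theta^*$. Since $\|h\|^2\le\operatorname{tr}(T^\top T)^{-1}\|Th\|^2$, finiteness follows from (10).

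Let $t_0\in(0,1]$ satisfy $C_1t_0^3\le\exp(-4)$. Its value is fixed at the end, and the implied constants below do not depend on it.

*Step 1: reduction to the weakest bands.* Call $a$ *critical* if $\kappa_a\le t_0$ and $\psi_{ac}/\kappa_c\le1/\kappa_a$ for all $c$. For critical $a$, Proposition A.1(a) and (A.4) give
$$
[x]_a^2\lesssim\frac{\|Tx\|^2}{N\kappa_a}\qquad\text{for all }x\in\mathbb R^n.\tag{A.6}
$$

Suppose $\kappa_c\le t_0$, and let $a$ maximize $\psi_{ac}/\kappa_a$. Then $1/\kappa_c\le\psi_{ac}/\kappa_a$, so $\kappa_a\le t_0$. For every $c'$, (A.3) gives
$$
\psi_{ac}\psi_{ac'}/\kappa_{c'}\le\psi_{cc'}/\kappa_{c'}\le\psi_{ac}/\kappa_a .
$$
Hence $a$ is critical. Summing Proposition A.1(a) and using (A.4), we obtain
$$
N\|h\|^2\lesssim\sum_c\frac{[Th]_c^2}{\kappa_c}\lesssim\frac{\|Th\|^2}{t_0}+\sum_{a\text{ critical}}\frac{[Th]_a^2}{\kappa_a}.\tag{A.7}
$$

*Step 2: resampling one band.* Fix $a$, abbreviate $[\cdot]=[\cdot]_a$, and write $w=w_a^\perp+\xi$. Let $\xi'$ be an independent standard Gaussian vector in $\mathcal V_a$, conditioned on $\|\xi'\|^2\le12B$. Put $u'=u^\circ+w_a^\perp+\xi'$.

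The conditioning event has probability at least $1/2$. So the law of $(u',e)$ has density at most $2$ with respect to that of $(u,e)$.

Let $\Xi=B+\|\xi\|^2$. By Proposition A.1(c), there is $D$ with $D^2\lesssim N\Xi$ such that
$$
|y^\top Ex|\le D[y][x],\qquad\|Ex\|\le D[x].\tag{A.8}
$$
Put $z=\|r-r'\|$, so that $[r]\le[r']+z$. If $a$ is critical for $u$, then (A.6) and the identity $T(h-h')=r-r'-Eh'$ give
$$
[h]\le[h']+C\,\frac{z+D[h']}{\sqrt{N\kappa_a}}.
$$
Proposition A.2 therefore yields
$$
z^2\lesssim\Omega+D[h']([r']+z)+\frac{D[r'](z+D[h'])}{\sqrt{N\kappa_a}}.
$$
Young's inequality turns this into
$$
z^2\lesssim\Omega+D^2[h']^2+\Big(1+\frac{D^2}{N\kappa_a}\Big)[r']^2 .
$$
We have $Th=r+e$, $\kappa_a\le1$ and $\Xi\ge1$. Hence, whenever $a$ is critical,
$$
\frac{[Th]^2}{\kappa_a}\lesssim\frac{\Xi}{\kappa_a^2}\big(N[h']^2+[r']^2+[e]^2\big)+\frac\Omega{\kappa_a}.\tag{A.9}
$$

*Step 3: the first term of (A.9).* Let $\mathbf 1_a$ be the indicator of $\kappa_a\le t_0$. For $t\le t_0$, Proposition A.1(b) bounds $\mathbb P(\kappa_a\le t\mid w_a^\perp)$ by $Ct^3\exp(-2B)$. For all $t$ it gives the bound $\min(1,C_1t^3)$. Therefore
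$$
\mathbb E(\mathbf 1_a\kappa_a^{-5/2}\mid w_a^\perp)\lesssim t_0^{1/2}\exp(-2B),\qquad\mathbb E\,\kappa_a^{-5/2}\lesssim1.\tag{A.10}
$$
Also $(\mathbb E\,\Xi^5)^{1/5}\lesssim B$. By Hölder's inequality,
$$
\mathbb E(\mathbf 1_a\Xi\kappa_a^{-2}\mid w_a^\perp)\lesssim t_0^{2/5}\exp(-B).
$$
The vectors $h'$, $r'$ and $e$ are functions of $(w_a^\perp,\xi',e)$, which is independent of $\xi$. So the first term of (A.9), multiplied by $\mathbf 1_a$, has mean
$$
\lesssim t_0^{2/5}\exp(-B)\;\mathbb E\big(N[h]_a^2+[r]_a^2+[e]_a^2\big).
$$
Here the primes were removed using the density bound of Step 2. By (A.4), the sum over $a$ is
$$
\lesssim t_0^{2/5}\exp(-B)\big(N\,\mathbb E\|h\|^2+\mathbb E\|Th\|^2+N\sigma_e^2\big).\tag{A.11}
$$

*Step 4: the second term of (A.9).* Let $h_0=\hat\theta_{NR}-\theta^*$ and $r_0=Th_0-e$. Then
$$
S\le\|Th_0'-e\|^2=S'+2r_0'^\top Eh_0'+\|Eh_0'\|^2,
$$
and symmetrically with $u$ and $u'$ exchanged. By (A.8),
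$$
|S-S'|\lesssim[r_0]^2+[r_0']^2+N\Xi\big([h_0]^2+[h_0']^2\big).
$$
Given the input, $Th_0$ and $-r_0$ are orthogonal projections of $e$. Their second moment matrices are thus at most $\sigma_e^2I$. For every $c$, the conditional means of $[Th_0]_c^2$ and $[r_0]_c^2$ are therefore at most $\sigma_e^2N\int\psi\,d\mu\lesssim\sigma_e^2N/n$.

Applying Proposition A.1(a) to $h_0$ and $h_0'$ gives
$$
\mathbb E(\Omega\mid u,u')\lesssim(1+\epsilon_N)\sigma_e^2\frac Nn\,\Xi\,U,\qquad U=1+\sum_c\psi_{ac}\Big(\frac1{\kappa_c(u)}+\frac1{\kappa_c(u')}\Big).
$$
By (A.10) and Minkowski's inequality, $\mathbb EU^{5/2}\lesssim1$. Hölder's inequality with exponents $5/2$, $5$ and $5/2$ then gives
$$
\mathbb E(\mathbf 1_a\kappa_a^{-1}\Xi U)\lesssim B\exp(-4B/5)\lesssim\exp(-B/2).
$$
There are $3n$ bands, so these terms contribute in total
$$
\lesssim(1+\epsilon_N)\sigma_e^2N\exp(-B/2).\tag{A.12}
$$

*Step 5: conclusion.* Take expectations in (A.7) and use (A.9), (A.11) and (A.12):
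$$
\mathbb E\|h\|^2\le Ct_0^{2/5}\,\mathbb E\|h\|^2+\frac C{t_0}\,\frac{\mathbb E\|Th\|^2}N+C(1+\epsilon_N)\sigma_e^2\exp(-B/2).
$$
Choose $t_0$, depending only on $\delta$, so that also $Ct_0^{2/5}\le1/2$. The first term is finite and can be moved to the left side. Since $B\ge N/(24n)$, this proves (12). $\square$
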